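# Strong capacity of treelike neural networks with even and monotone activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacities of treelike committee machines (TCM) computed by Stojnic [1] refer to labels fixed before the Gaussian inputs are drawn. We ask how much capacity survives when the labels are chosen *after* the inputs are seen, so that all $2^m$ labelings of one input set must be memorizable. For the perceptron, exactly half survives. We prove that for *even* activations, including the **quadratic**, all of it survives, at every even width and hence in the wide limit. The network shatters its inputs, with no errors, up to the load at which it memorizes each labeling separately. For *monotone* activations, including **ReLU**, **erf** and **tanh**, we prove a strict loss at every even width. We also bound the wide shattering capacity in closed form, obtaining 2.58, 1.94 and 1.81 for these three activations. Each bound lies below the corresponding capacity in [1]. The proofs use no replica or lifting formula.

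**Index Terms:** Treelike neural networks; Strong capacity; Shattering; Disorder chaos; ReLU, quadratic, erf, tanh.

## 1 Introduction

A perceptron with $n$ weights memorizes a random labeling of about $2n$ Gaussian inputs, but it memorizes every labeling of only $n$ inputs [2]. Both readings of "capacity" occur in [1]. The definition there quantifies over data sets, while the computation fixes one labeling. We study how the activation determines the distance between the two.

### 1.1 Architecture and the two capacities

The network has an even number $d$ of hidden neurons with $\delta$ inputs each, so $n=d\delta$. As in [1], the weights $z=(z_1,\dots,z_d)$ are unit vectors in $\mathbb R^\delta$, and the output weights are $w=(-1,\dots,-1,1,\dots,1)$ with $\sum_jw_j=0$. For an activation $f$, set
$$\Phi(q)=\sum_{j=1}^d w_jf(q_j),\qquad A_\pm=\{q\in\mathbb R^d:\ \pm\Phi(q)>0\}.$$
The inputs are $X=(X_1,\dots,X_d)$ with $X_j\in\mathbb R^{m\times\delta}$, and $Xz$ is the $m\times d$ matrix with columns $X_jz_j$. For $y\in\{\pm1\}^m$, let $A_y$ be the set of matrices whose $i$-th row lies in $A_{y_i}$ for every $i$. We say that $X$ *memorizes* $y$ if $Xz\in A_y$ for some $z$.

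- The *weak* capacity $C_w(\delta)$ is the largest $m$ such that each $y$ is memorized with probability at least $1/2$.
- The *strong* capacity $C_s(\delta)$ is the largest $m$ such that, with probability at least $1/2$, every $y$ is memorized.

The versions $C_w^b,C_s^b$ use only *balanced* labelings, those with $\lfloor m/2\rfloor$ plus signs. We write $\alpha_w(d)=\limsup_{\delta\to\infty} C_w(\delta)/n$ and $\alpha_w(\infty)=\limsup_{d\to\infty}\alpha_w(d)$, and likewise for the others. We will see that $\alpha_w^b(d)$ is the usual capacity for random labels. For odd $f$, flipping the signs of inputs shows that $\alpha_w=\alpha_w^b$.

### 1.2 Assumptions on the data and the activation

The entries of $X$ are iid standard normals. The activation is *regular*, meaning that it is not almost everywhere constant and there is a locally finite set $\Sigma\subset\mathbb R$ such that:

- $f$ is $C^1$ off $\Sigma$, and $f'$ is bounded on bounded sets;
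- on each component of $\mathbb R\setminus\Sigma$, $f'$ vanishes either identically or nowhere.

Nonconstant real analytic functions, ReLU, the absolute value and the sign are all regular.

### 1.3 Relation to prior work

*Labels independent of the inputs.* Replica predictions for wide TCMs appear in [3, 4, 5], and [1] evaluates three levels of lifted random duality. These works, like the recent rigorous perceptron free energy formula [6], concern one labeling independent of $X$.

*Shattering.* The closest earlier work is by Mertens and Engel [7]. They call $C_s$ the typical VC dimension, discuss the obstacles to a replica computation, and estimate it numerically for binary weights. They also record the general consequence of Sauer's lemma: the VC dimension is asymptotically at least *half* the random-label capacity. That bound does not say that typical inputs are shattered. We know of no earlier nonlinear committee machine for which the strong capacity has been identified.

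*Borrowed ideas.* The passage from disorder chaos to many orthogonal near-optimizers is due to Chatterjee [8], and Eldan [9] derived chaos from symmetries for $p$-spin models. Improving concentration by averaging over orthogonal replicas is Subag's idea [10]. Huang and Sellke [11] used it for superexponential deviation bounds in spherical spin glasses. Our chaos proof uses the trace method for graph matrices [12]. We also use Ekeland's penalization [13], negatively spiked planting [14], and Gordon's comparison [15] in the manner of the first level of [1].

#### 1.3.1 Contributions

**(i)** For even $f$ and every even $d$, we have $\alpha_s(d)=\alpha_w(d)$ and $\alpha_s^b(d)=\alpha_w^b(d)$ (Theorem 1).

**(ii)** For monotone $f$ and every even $d$, we have $\alpha_s(d)\le\alpha_s^b(d)<\alpha_w^b(d)$ (Theorem 2).

**(iii)** We bound $\alpha_s(\infty)$ in closed form (Theorem 3).

| Activation | Wide capacity in [1], third level | Wide strong capacity | At each fixed width |
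|---|---|---|---|
| Quadratic | 3.3669 | $=\alpha_w(\infty)$ | no gap |
| ReLU | 2.6534 | $\le 2.58$ | strict gap |
| erf | 2.3744 | $\le 1.94$ | strict gap |
| tanh | 2.3058 | $\le 1.81$ | strict gap |

The values from [1] are quoted for comparison only, and we neither prove nor use them. They are computed for $y=\mathbf 1$ and treated there as independent of the labeling. We do not assume that independence.

## 2 Mathematical formalism of memorization

As in [1], we measure failure by the distance
$$\psi(X,y)=\min_z\operatorname{dist}(Xz,A_y).$$

Unmarked norms are Euclidean or Frobenius, and $\|X\|_{op}=\max_j\|X_j\|_{op}$. For an $m\times d$ matrix $\Lambda$, we write $\Lambda_i$ for its rows and $\Lambda^{(j)}$ for its columns, and set $X^T\Lambda=(X_j^T\Lambda^{(j)})_j\in\mathbb R^n$. The binary entropy in nats is $H(\cdot)$.

"Whp" means with probability tending to one as $\delta\to\infty$, uniformly for $m/\delta$ in a fixed compact subset of $(0,\infty)$. Constants $c,C$ depend only on $f$, $d$ and that subset.

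We use the standard bounds on extreme singular values of Gaussian matrices. In particular, $\|X\|_{op}\le C\sqrt m$ whp. We also use Gaussian concentration: an $L$-Lipschitz function of standard normals deviates by $t$ from its mean or median, on a given side, with probability at most $e^{-t^2/2L^2}$. Note that $\psi$ is 1-Lipschitz in $X$.

**Lemma 1.** *For large $\delta$, all four capacities lie between $c\delta$ and $C\delta$.*

*Proof.* By regularity, each of $A_\pm$ contains a ball. Fix $a_\pm\in A_\pm$ and let $P$ have rows $a_{y_i}$. If $m=\lceil c\delta\rceil$, the smallest singular value of each $X_j$ is at least $\sqrt\delta/2$ whp. Then, for every $y$, the system $X_jz_j=P^{(j)}$ has a solution of norm at most one. Adding a kernel vector makes it a unit vector.

Conversely, for fixed $z$ and $y$, each row of $Xz$ has probability at least $c$ of being at distance at least $c$ from $A_{y_i}$. So $\operatorname{dist}(Xz,A_y)\ge c\sqrt m$ with probability $1-e^{-cm}$. A net of size $C^\delta$ finishes the proof when $m\ge C\delta$. ∎

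### 2.1 Constraints at a near-solution

We must pass from a small value of $\psi$ to exact memorization. The difficulty is that about $n$ samples can sit on the decision boundary simultaneously. We show that these constraints are almost linearly independent.

Fix $R\ge1$ and $0<2\rho<r\le1/2$. A row $p\in\mathbb R^d$ is *good* if $\|p\|_\infty\le R$ and no coordinate has $\operatorname{dist}(p_j,\Sigma)\in(\rho,r]$. For a good row we use the following terms.

- Coordinate $j$ is *pinned* if $\operatorname{dist}(p_j,\Sigma)\le\rho$.
- Coordinate $j$ is *active* if it is not pinned and $f'(p_j)\ne0$.
- The row is *tight* if it has an active coordinate and $|\Phi(p)|\le\rho$.

The *constraints* of a good row are the vectors $e_j$ for pinned $j$ and, if the row is tight, the unit vector $\nu(p)$ proportional to $(w_jf'(p_j)1\{j\text{ active}\})_j$. They have disjoint supports. The constraints of a matrix are those of its good rows.

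The set $\Omega=\{|t|\le R+1:\operatorname{dist}(t,\Sigma)\ge r/2,\ f'(t)\ne0\}$ is a finite union of compact intervals. Hence the nonzero entries of all constraints have modulus at least some $c_0(R,r)>0$.

**Lemma 2.** *Given $\theta\in(0,1/2]$, $R$ and $r$, there is $\rho\in(0,r/2)$ such that the following holds whp. If $\|Xz-P\|\le\rho\sqrt{\theta m}/2$ for some $z$, then for every $S\subseteq[d]$ at most $|S|\delta+(d+1)\theta m$ constraints of $P$ are supported in $S$.*

*Proof.* Let $L$ bound $|f'|$ on $[-R-1,R+1]$. On this interval, collect the values and one-sided limits of $f$ at points of $\Sigma$, and its values on flat pieces. Let $\mathcal W$ be the finite set of signed sums of at most $d$ such numbers, including $0$.

Take a net of mesh $c\rho\sqrt\theta$ for the weights $(z_j)_{j\in S}$. It has at most $(C/\rho\sqrt\theta)^{|S|\delta}$ points. For some net point $z'$, the entries $g_{ij}=(X_jz'_j)_i$, $j\in S$, are within $\rho$ of $P_{ij}$ in all but $\theta m$ rows. If the claim fails, these remaining rows carry at least $|S|\delta+\theta m$ constraints supported in $S$.

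A pinned constraint forces $g_{ij}$ to be within $2\rho$ of $\Sigma\cap[-R-1,R+1]$. A tight constraint with support $J$ forces
$$g_{ij}\in\Omega\quad(j\in J),\qquad \operatorname{dist}\Big(\sum_{j\in J}w_jf(g_{ij}),\mathcal W\Big)\le(1+dL)\rho .$$
For fixed $z'$ and a fixed list of rows, supports and types, these events are independent. Each has probability at most $C_1\rho$, with $C_1=C_1(R,r)$, because $|f'|$ is bounded below on $\Omega$. There are at most $C^m$ lists. The failure probability is therefore at most
$$o(1)+\sum_S C^m(C/\rho\sqrt\theta)^{|S|\delta}(C_1\rho)^{|S|\delta+\theta m}\le o(1)+C_2^m\rho^{\theta m},$$
where $C_2$ does not depend on $\rho$. Take $\rho$ small. ∎

**Lemma 3.** *Given $\theta,c_0>0$, there is $\sigma>0$ such that the following holds whp. Consider any family of pairs $(i_a,\nu_a)$, where the $\nu_a\in\mathbb R^d$ are unit vectors whose nonzero entries have modulus at least $c_0$, and vectors with the same $i_a$ have disjoint supports. Suppose that for every $S$ at most $|S|\delta+D$ of them are supported in $S$. Then $\operatorname{span}\{e_{i_a}\nu_a^T\}$ has a subspace of codimension at most $D+\theta m$ on which*
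$$\|X^T\Lambda\|\ge\sigma\sqrt m\,\|\Lambda\|.$$

*Proof.* By the deficiency form of Hall's theorem, we can discard at most $D$ pairs and assign each remaining pair to a neuron in its support, so that neuron $j$ receives $k_j\le\delta$ pairs. Fix such a family and assignment.

The vectors $X^T(e_{i_a}\nu_a^T)$ have jointly independent centered Gaussian entries. Keep $k_j$ coordinates from block $j$, and divide by $\sqrt m$. This gives a square matrix $J$ whose entries have variance at most $1/m$, and at least $c_0^2/m$ on diagonal blocks of sizes $k_j$.

Given the other rows, $\det J$ is a centered Gaussian whose variance is nondecreasing in the variances of a chosen row. Thus $\mathbb E\log|\det J|$ is nondecreasing in all the variances. Comparison with a block diagonal matrix gives
$$\mathbb E\log|\det J|\ge\sum_j\sum_{l\le k_j}\mathbb E\log(c_0\chi_l/\sqrt m)\ge-C_3m ,$$
where $\chi_l$ is a chi variable with $l$ degrees of freedom and $C_3$ depends on $c_0$. Also $\mathbb E\|J\|^2\le Cm$. So the expected number of singular values below $3\sigma$ is at most $(C_3+C)m/\log(1/3\sigma)$, which is at most $\theta m/2$ for small $\sigma$.

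Let $\varphi$ equal $1$ on $[0,2\sigma]$, equal $0$ beyond $3\sigma$, and be linear in between. By the Hoffman–Wielandt inequality, the sum of $\varphi$ over the singular values is a $C/\sigma$-Lipschitz function of the underlying standard normals. Hence, with probability $1-e^{-c\sigma^2\theta^2m^2}$, at most $\theta m$ singular values lie below $2\sigma$.

This survives a union bound over all supports, assignments and a $c\sigma$-net for each $\nu_a$, which involve only $e^{O(m)}$ choices. Passing from a net point to the actual family changes the normalized operator by at most $\sigma$. ∎

### 2.2 From near-solutions to solutions

An *extension* $[X,\tilde X]$ appends the columns of a matrix $\tilde X_j$ to each $X_j$, thereby giving every neuron extra inputs.

**Proposition 1.** *Given $\theta,\tau\in(0,1/2]$ and $B\ge1$, there is $\epsilon>0$ such that whp $X$ has the following property.*

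*Let $y$, $z^0$ and $P\in A_y$ satisfy $\|Xz^0-P\|\le\epsilon\sqrt m$, and let $\Pi$ project block $j$ onto $(z_j^0)^\perp$. Then there are subspaces $K_T\subset\mathbb R^{m\times d}$ of dimension at most $C\theta m$, indexed by $T\subset[m]$ with $|T|\le\theta m$, such that for every $\tilde X$ with $\|\tilde X\|_{op}\le B\sqrt m$, either $[X,\tilde X]$ memorizes $y$, or some $T$ and some unit $\Lambda$ satisfy*
$$\operatorname{dist}(\Lambda,K_T)\le\tau,\qquad\|\tilde X^T\Lambda\|\le\tau\sqrt m,\qquad\|\Pi X^T\Lambda\|\le\tau\sqrt m.\tag{1}$$
*If $f$ is nondecreasing, we may also require $y_iw_j\Lambda_{ij}\le0$ for all $i,j$.*

*Proof.* ***(i) The subspaces.*** Since $\|P\|\le C\sqrt m$, there is $R=R(\theta)$ such that at most $\theta m$ rows have $\|P_i\|_\infty>R$. Set $r_0=1/2$, and let $r_{l+1}$ be the $\rho$ that Lemma 2 gives for $r=r_l$. For some $l\le d/\theta$, at most $\theta m$ entries of $P$ have distance to $\Sigma$ in $(r_{l+1},r_l]$. With $(r,\rho)=(r_l,r_{l+1})$, all but $2\theta m$ rows are good. All later choices can be made uniformly over these finitely many $l$.

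Let $V$ be the span of the matrices $e_i\nu^T$, with $\nu$ a constraint of row $i$. Let $V_T$ be the sum of $V$ and the space of matrices supported on rows that are in $T$ or not good. Take $\epsilon\le\rho\sqrt\theta/2$. By Lemmas 2 and 3, $V_T$ has a subspace of codimension at most $C\theta m$ on which $\|\Pi X^T\Lambda\|\ge\sigma\sqrt m\|\Lambda\|$. Here inserting $\Pi$ costs only $d$ further linear conditions.

Let $K_T$ be spanned by the right singular vectors of $\Pi X^T|_{V_T}$ with singular value below $\sigma\sqrt m$, including the kernel. Then $\dim K_T\le C\theta m$.

***(ii) The targets.*** Let $\tau'>0$ be small. For rows that are not good, put $M_i=\{P_i\}$. For good rows, let $M_i$ consist of those $p$ such that

- $\|p-P_i\|\le s$;
- $p_j=P_{ij}$ for every pinned $j$;
- $\Phi(p)=\Phi(P_i)$ if the row is tight.

Choose $s<r/2$ with $dLs<\rho$, and so small that $\|\nu(p)-\nu(P_i)\|\le\tau'$ on $M_i$ for tight rows. Here $\nu(p)$ uses the active set of $P_i$. Each $M_i$ is compact. It lies in $A_{y_i}$, because $\Phi$ either is constant on it or varies by less than $\rho<|\Phi(P_i)|$.

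If $f$ is nondecreasing, let $\mathcal C=\{U:y_iw_jU_{ij}\ge0\text{ for all }i,j\}$. Otherwise let $\mathcal C=\{0\}$. In both cases $\prod_iM_i+\mathcal C\subset A_y$.

***(iii) Penalized minimization.*** Write $\hat X=[X,\tilde X]$ and pad $z^0$ with zeros. Over extended unit weights $z$ and $p\in\prod_iM_i$, minimize
$$\operatorname{dist}(\hat Xz-p,\mathcal C)+\tau'\big(\sqrt m\,\|z-z^0\|+\|p-P\|\big).$$
The value at $(z^0,P)$ is at most $\epsilon\sqrt m$. Take $\epsilon\le\tau'\min(\tau',s\sqrt\theta)$. A minimizer then has $\|z-z^0\|\le\tau'$, and $T=\{i:\|p_i-P_i\|=s\}$ has at most $\theta m$ elements.

If the distance term vanishes, $y$ is memorized. Otherwise that term is differentiable at $\hat Xz-p$, with a unit gradient $\Lambda$ in the polar cone of $\mathcal C$. This gives the sign condition.

Varying $z$ shows that the part of $\hat X^T\Lambda$ tangent to the spheres at $z$ has norm at most $\tau'\sqrt m$. Replacing $z$ by $z^0$ bounds both $\|\Pi X^T\Lambda\|$ and $\|\tilde X^T\Lambda\|$ by $CB\tau'\sqrt m$.

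For good $i\notin T$, the set $M_i$ is a $C^1$ manifold near $p_i$. Its normal space is spanned by the pinned $e_j$ and, for a tight row, $\nu(p_i)$. Varying these rows shows that the tangential part of $\Lambda$ has norm at most $\tau'$. Hence $\operatorname{dist}(\Lambda,V_T)\le2\tau'$. The definition of $K_T$ now gives $\operatorname{dist}(\Lambda,K_T)\le CB\tau'(1+1/\sigma)$. Since $\sigma$ was fixed before $\tau'$, a small $\tau'$ gives (1). ∎

**Corollary 1.** *Given $\eta\in(0,1)$, there is $\epsilon>0$ with the following property. Extend each $X_j$ by $\tilde\delta=\lceil\eta\delta\rceil$ independent standard Gaussian columns. Whp the extension memorizes every $y$ with $\psi(X,y)<\epsilon\sqrt m$.*

*Proof.* Choose $\theta$ so that $\dim K_T\le\tilde\delta/2$. Condition on $X$, and pick one pair $(z^0,P)$ for each such $y$. If (1) holds, a point of a $\tau$-net of the unit sphere of $K_T$ satisfies $\|\tilde X^T\Lambda\|\le C\tau\sqrt m$. A fixed unit $\Lambda$ has a column of norm at least $d^{-1/2}$, so it satisfies this with probability at most $(C_\eta\tau)^{\tilde\delta}$. The union bound over $y$, $T$ and the net is
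$$4^m(3/\tau)^{\tilde\delta/2}(C_\eta\tau)^{\tilde\delta},$$
which tends to zero for small $\tau$. ∎

Changing $k$ labels changes $\mathbb E\psi$ by at most $C\sqrt k$, as one sees by optimizing over the unchanged rows. Concentration and Corollary 1 therefore show that $\alpha_w^b(d)$ is also the capacity for iid uniform labels.

## 3 Even activations

For even $f$, flipping the sign of a sample does not change the memorization problem. This symmetry forces optimal weights to be unstable under noise.

**Lemma 4.** *Let $f$ be even, and fix $\gamma,t\in(0,1)$. Suppose each label occurs at least $\gamma m$ times in $y$. There is a randomized minimizer $z(X)$ for $\psi(X,y)$ such that, uniformly in $y$,*
$$\mathbb E\langle z_j(X),z_j(X')\rangle^2\to0\qquad(1\le j\le d).$$
*Here $X,X'$ are standard Gaussian with entrywise correlation $t$, and the two randomizations are independent.*

*Proof.* The problem is invariant under the compact group generated by sign flips of samples, permutations of samples preserving $y$, and orthogonal transformations of each block. Apply a Haar-random group element, select a minimizer measurably, and transform back.

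Fix $j$ and put $M(X)=\mathbb E[z_jz_j^T\mid X]$. This matrix is positive semidefinite with trace one. It is conjugated by orthogonal transformations of block $j$ and is invariant under the other generators.

Expand its entries in orthonormal Hermite polynomials $\mathrm{He}_\pi(X)$. We regard a multi-index $\pi$ as a bipartite multigraph between samples and input coordinates, with no isolated vertices. Then
$$\mathbb E\langle z_j(X),z_j(X')\rangle^2=\sum_{a,b,\pi}t^{|\pi|}\widehat M_{ab}(\pi)^2.\tag{2}$$
The terms with $|\pi|>k$ contribute at most $t^k$. The terms with $a=b$ contribute at most $3/\delta$, because $z_j$ is marginally uniform on the sphere.

Now let $a\ne b$. Flipping rows and columns shows that $\widehat M_{ab}(\pi)=0$ unless $a$ and $b$ are exactly the odd-degree vertices of $\pi$. In that case *$\pi$ contains a path from $a$ to $b$*.

Permutations within the label classes and within the blocks split such triples $(\pi,a,b)$ with $|\pi|\le k$ into boundedly many orbits. Fix an orbit $\Gamma$ whose graphs have $v$ vertices. The coefficient $\widehat M_{ab}(\pi)$ has a constant value $\mu$ on $\Gamma$, and $|\Gamma|\ge c_{k,\gamma}m^v$. Define
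$$W_{ab}=\sum_{\pi:(\pi,a,b)\in\Gamma}\mathrm{He}_\pi(X).$$
Then $|\mu||\Gamma|=|\mathbb E\langle M,W\rangle|\le\mathbb E\|W\|_{op}$.

The quantity $\mathbb E\operatorname{tr}(WW^T)^2$ is a sum of bounded terms $\mathbb E\prod_{l=1}^4\mathrm{He}_{\pi_l}$, whose graphs have roots $(a,b)$, $(a',b)$, $(a',b')$, $(a,b')$ respectively. In a nonzero term every edge, and hence every vertex, belongs to at least two of the four graphs.

Suppose every vertex belonged to exactly two. Then the endpoints of each edge would belong to the same pair of graphs. Following the path in $\pi_1$, the vertices $a$ and $b$ would belong to the same pair. But their pairs are $\{\pi_1,\pi_4\}$ and $\{\pi_1,\pi_2\}$, a contradiction.

The four graphs therefore cover at most $2v-1$ vertices, and $\mathbb E\|W\|_{op}^4\le C_km^{2v-1}$. The orbit contributes at most $\mu^2|\Gamma|\le C_{k,\gamma}m^{-1/2}$ to (2). Let $m\to\infty$ and then $k\to\infty$. ∎

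**Proposition 2.** *If $f$ is even, then for every $\epsilon>0$, whp*
$$\psi(X,y)\le\mathbb E\psi(X,y)+\epsilon\sqrt m\qquad\text{for all }y\in\{\pm1\}^m .$$

*Proof.* Choose $\gamma<1/2$ with $H(\gamma)<\epsilon^2/4$. At most $2e^{H(\gamma)m}$ labelings use some label fewer than $\gamma m$ times. Ordinary concentration and a union bound handle them.

For any other $y$, fix an integer $k\ge16/\epsilon^2$ and define
$$\psi_k(X,y)=\min\Big(\frac1k\sum_{l=1}^k\operatorname{dist}(Xz^l,A_y)^2\Big)^{1/2}.$$
The minimum is over tuples with $|\langle z_j^l,z_j^{l'}\rangle|\le1/k$ for all $j$ and $l\ne l'$. Clearly $\psi\le\psi_k$. The Gram matrix of $z_j^1,\dots,z_j^k$ has operator norm at most two, so $\psi_k$ is $\sqrt{2/k}$-Lipschitz in $X$.

Let $X^l=\sqrt t\,X+\sqrt{1-t}\,G^l$ with independent standard Gaussian $G^l$, and let $z^l=z(X^l)$. By Lemma 4 this tuple is admissible whp. Also, whp,
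$$\operatorname{dist}(Xz^l,A_y)\le\psi(X^l,y)+\|(X-X^l)z^l\|\le\mathbb E\psi(X,y)+C\sqrt{(1-t)m}.$$
For $t$ close to one, the median of $\psi_k$ is thus at most $\mathbb E\psi+\epsilon\sqrt m/2$, uniformly in $y$. Concentration of $\psi_k$ gives
$$\mathbb P\big(\psi>\mathbb E\psi+\epsilon\sqrt m\big)\le e^{-k\epsilon^2m/16}\le e^{-m}.$$
Sum over the at most $2^m$ labelings. ∎

**Theorem 1.** *Let $f$ be regular and even, and let $\eta\in(0,1)$. There is $\epsilon>0$ such that whp the network with $\delta+\lceil\eta\delta\rceil$ inputs per neuron memorizes every $y$ for which $\mathbb E\psi(X,y)\le\epsilon\sqrt m$ in dimension $\delta$. Consequently, for every even $d$ and for $d=\infty$,*
$$\alpha_s(d)=\alpha_w(d),\qquad\alpha_s^b(d)=\alpha_w^b(d).$$

*Proof.* The first claim combines Proposition 2 and Corollary 1.

For the second, take $m=C_w(\delta)$, which is of order $\delta$ by Lemma 1. For each $y$, zero is a median of $\psi(X,y)$, so $\mathbb E\psi(X,y)\le1$. Hence $C_s(\delta+\lceil\eta\delta\rceil)\ge C_w(\delta)$ for large $\delta$. Let $\eta\to0$ and use $C_s\le C_w$. The balanced case is identical. ∎

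## 4 Monotone activations

**Theorem 2.** *Let $f$ be regular and monotone, and let $d$ be even. There is $\eta>0$ such that, for all large $\delta$,*
$$C_w^b\big(\lceil(1-\eta)\delta\rceil+1\big)\ge C_s^b(\delta).$$
*In particular, $\alpha_s(d)\le\alpha_s^b(d)<\alpha_w^b(d)$.*

The idea is that Gaussian inputs hide a labeling that is less correlated with them than a random one. Restoring the missing correlation amounts to giving each neuron one informative input, and that input is worth $\eta\delta$ ordinary ones.

*Proof.* Replacing $f$ by $-f$ only permutes the neurons, so assume $f$ is nondecreasing. Put $m=C_s^b(\delta)$.

***(i) Planting a labeling.*** Let $y$ be a uniform balanced labeling and $u=y/\sqrt m$. With $G$ standard Gaussian, the *planted* inputs are
$$X_j=(I-s\,uu^T)G_j,\qquad\beta=1-(1-s)^2,$$
where $s>0$ is a small constant. The likelihood ratio of their marginal law to the standard law has second moment
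$$\mathbb E\,(1-\beta^2\langle u,u'\rangle^2)^{-n/2}\le\mathbb E\,e^{n\beta^2\langle u,u'\rangle^2}\le5/4,$$
where $u'$ is an independent copy of $u$. The last step uses that $\sqrt m\langle u,u'\rangle$ is uniformly subgaussian, by Hoeffding's inequality for sampling without replacement. The same bound holds with fewer columns.

Thus any event that holds whp for standard inputs also holds whp for planted ones. Moreover, the two laws are within $1/4$ in total variation, so the planted $X$ memorizes $y$ with probability at least $1/4$. All balanced labelings are equivalent under permutations, and we may condition on $y$.

***(ii) Constants.*** A union bound over supports gives a small $\gamma_1>0$ such that, for any fixed number of columns between $\delta/2$ and $\delta$, whp
$$\|X_j^Tv\|\ge\tfrac12\sqrt\delta\,\|v\|\quad\text{for all }v\text{ with at most }\gamma_1m\text{ nonzero entries}.\tag{3}$$
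For $\gamma\le\gamma_1$, step (v) will require $\theta$ and $\tau$ to be small in terms of $\gamma$. Let $\epsilon(\gamma)\le\tau$ be the corresponding constant of Proposition 1, with $B$ a large constant.

For a large constant $N$, choose successively $\gamma_{l+1}\le\gamma_l/4$ with $H(2\gamma_{l+1})\le c\,\epsilon(\gamma_l)^2$, for $l\le N$. Then choose $\eta\le c\min_l\epsilon(\gamma_l)^2$. Here $c$ is sufficiently small. Put $\delta'=\lceil(1-\eta)\delta\rceil$.

***(iii) A spread near-solution.*** Call $P$ *$\gamma$-spread* if every submatrix of at most $\gamma m$ rows has norm at most $\sqrt\delta/8$.

With probability at least $1/5$, we have $\|G\|_{op}\le C\sqrt m$ and a solution $Q=Xz\in A_y$. Rank the rows of $Q$ by decreasing norm. For some $l\le N$, the rows with ranks in $(2\gamma_{l+1}m,2\gamma_lm]$ have total squared norm at most $Cm/N\le\delta/200$. Let $I$ be the set of the top $\lfloor2\gamma_{l+1}m\rfloor$ rows. Replacing those rows by $a_{y_i}$ gives a $\gamma_l$-spread matrix $P\in A_y$.

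Some deterministic pair $(l,I)$ arises in this way with probability at least $e^{-H(2\gamma_{l+1})m}/(5N)$. On that event, resample the rows of $G$ in $I$, obtaining $G'$ and $X'$. With conditional probability at least $1/2$, we have $\|G'_Iz\|\le C\sqrt{|I|}$. Since $\|u_I\|=\sqrt{|I|/m}$, this implies $\|X'z-P\|\le C\sqrt{|I|}$.

Now consider
$$\psi^*=\min_z\operatorname{dist}\big(Xz,\{P\in A_y:P\text{ is }\gamma_l\text{-spread}\}\big),$$
a 1-Lipschitz function of $G$. Since $G'$ has the law of $G$, we have shown that $\psi^*\le C\sqrt{|I|}$ with probability at least $e^{-2H(2\gamma_{l+1})m}$. By concentration, whp
$$\psi^*\le C\sqrt{H(2\gamma_{l+1})m}<\epsilon(\gamma_l)\sqrt m/2 .$$

By rotational invariance, we may take the resulting $z_j$ to be marginally uniform. Deleting their last $\delta-\delta'$ coordinates and renormalizing then moves $Xz$ by at most $C\sqrt{\eta m}$ whp.

From now on $X$ and $G$ have $\delta'$ columns per block, and $\gamma=\gamma_l$. Whp there are $z^0$ and a $\gamma$-spread $P\in A_y$ with $\|Xz^0-P\|\le\epsilon(\gamma)\sqrt m$.

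***(iv) One more input restores the Gaussian law.*** Let $\xi$ be an independent standard Gaussian $m\times d$ matrix. Append to $X_j$ the column
$$\tilde X_j=(I-uu^T)\xi^{(j)}+w_jt_ju,\qquad t_j=\big(\beta\|G_j^Tu\|^2+\langle u,\xi^{(j)}\rangle^2\big)^{1/2}.$$
On $u^\perp$ the extended block is standard Gaussian. Its component along $u$ is independent of that part, and has squared norm $\|G_j^Tu\|^2+\langle u,\xi^{(j)}\rangle^2\sim\chi^2_{\delta'+1}$.

After an independent Haar rotation of its columns, each extended block is therefore exactly standard Gaussian, conditionally on $y$. Rotations preserve memorization. So it suffices to show that $[X,\tilde X]$ memorizes $y$ whp.

***(v) Excluding the alternative.*** Whp $t_j\ge c\sqrt m$ and $\|\tilde X\|_{op}\le B\sqrt m$. The subspaces $K_T$ of Proposition 1 do not depend on $\xi$. Hence whp the projection of $\xi$ onto every $K_T$ has norm at most $C\sqrt{H(\theta)m}$.

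Suppose that $\Lambda$ satisfies (1) and the sign condition. Then
$$\sum_j\tilde X_j^T\Lambda^{(j)}=\langle(I-uu^T)\xi,\Lambda\rangle-\sum_j\frac{t_j}{\sqrt m}\|\Lambda^{(j)}\|_1 .$$
By the first two parts of (1), the entrywise $\ell_1$ norm satisfies $\|\Lambda\|_1\le\zeta\sqrt m$, where $\zeta=C(\tau+\sqrt{H(\theta)})$.

Let $\Lambda'$ keep the $\lfloor\gamma m\rfloor$ entries of $\Lambda$ of largest modulus. Then $\|\Lambda-\Lambda'\|\le\zeta/\sqrt\gamma$. The component of $X_j^T\Lambda'^{(j)}$ along $z_j^0$ is $\langle X_jz_j^0,\Lambda'^{(j)}\rangle$. Using (3), the last part of (1), and the spreadness of $P$, we obtain
$$\tfrac12\sqrt\delta\,\Big(1-\frac{\zeta}{\sqrt\gamma}\Big)\le\|X^T\Lambda'\|\le\Big(\tau+\frac{C\zeta}{\sqrt\gamma}+\epsilon(\gamma)\Big)\sqrt m+\tfrac18\sqrt\delta .$$
This is impossible when $\theta$ and $\tau$ are small in terms of $\gamma$. So $y$ is memorized whp.

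Finally, $\alpha_s^b(d)$ is positive and finite by Lemma 1, which gives the strict inequality. ∎

## 5 Wide networks and numerical evaluations

We now quantify the loss by letting the adversary take the signs of a random linear dependence among the inputs.

**Theorem 3.** *Let $f$ be regular and Lipschitz, and let $Z$ be standard normal. Put $v=\operatorname{Var}f(Z)$, $\mu_1=\mathbb Ef'(Z)$ and $\mu_2=\mathbb Ef'(Z)^2$. Assume $\mu_1\ne0$, and let $b=\mu_1^2/\mu_2$. For $k\ge0$, define*
$$\Theta(k)=(1+k^2)\Big(\frac12+\frac{\arctan k}{\pi}\Big)+\frac k\pi-\frac{k^2}{b}.$$
*Whenever $\Theta(k)>0$,*
$$\alpha_s(\infty)\le\max\Big\{1,\frac{\mu_2}{v\,\Theta(k)}\Big\}.$$

At $k=0$ this is the first-level value $2\mu_2/v$ of [1]. For linear $f$, letting $k\to\infty$ recovers Cover's value $1$.

*Proof.* Put $\bar w=w/\sqrt d$. For independent $g_0\sim N(0,I_d)$ and $\lambda_0\sim N(0,1)$, define
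$$D_d(\kappa)=\mathbb E\operatorname{dist}(g_0-\kappa\lambda_0\bar w,A_{\operatorname{sign}\lambda_0})^2-\kappa^2 .$$
We first show that $\alpha_s(d)\le\alpha$ whenever $\alpha>1$ and $\alpha D_d(\kappa)>1$. Let $m=\lceil\alpha n\rceil$.

***(i) Planting a dependence.*** Let $\lambda\sim N(0,I_m)$, let $y=\operatorname{sign}\lambda$, and let $N$ be the projection onto $\lambda^\perp$. Let $G$ be an independent standard Gaussian $m\times n$ matrix.

Both $NG$ and $G$ are invariant in law under left rotations. Their Gram matrices are Wishart with $m-1$ and $m$ degrees of freedom. The density of the second law with respect to the first is therefore proportional to $\det(X^TX)^{1/2}$.

Under the first law this variable is a product of independent $\chi_l$ with $m-n\le l<m$. Since $\operatorname{Var}\chi_l\le1$, the density has second moment at most $\prod_l\frac l{l-1}=O(1)$. It thus suffices to prove that $\psi(NG,y)>0$ whp.

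***(ii) The random dual.*** Gordon's inequality [15] states the following. If centered Gaussian arrays satisfy $\mathbb EY_{ab}Y_{a'b'}\ge\mathbb EY'_{ab}Y'_{a'b'}$, with equality when $a=a'$, then
$$\mathbb E\min_a\max_b(Y_{ab}+t_{ab})\ge\mathbb E\min_a\max_b(Y'_{ab}+t_{ab})$$
for any constants $t_{ab}$.

Condition on $\lambda$. Minimize over $(z,P)$ with $P\in A_y$, maximize over $\|\Lambda\|\le1$, and use the shift $-\langle\Lambda,P\rangle$. With $x_j=N\Lambda^{(j)}$, take
$$Y=\sum_j\big(x_j^TG_jz_j+\|x_j\|\omega_j\big),\qquad Y'=\sum_j\big(x_j^Tg^{(j)}+\|x_j\|h_j^Tz_j\big),$$
where $\omega$, $g$, $h$ are independent and standard Gaussian. The covariance difference is
$$\sum_j(1-z_j^Tz'_j)(\|x_j\|\|x'_j\|-x_j^Tx'_j)\ge0,$$
and it vanishes when $z=z'$. After finite approximation and Cauchy–Schwarz,
$$\mathbb E[\psi(NG,y)\mid\lambda]+\sqrt d\ \ge\ \mathbb E\Big[\inf_{P\in A_y}\operatorname{dist}(P-Ng,\mathcal D)\,\Big|\,\lambda\Big],$$
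where $\mathcal D=\{U:\lambda^TU=0,\ \|U\|\le\|h\|\}$ has support function $\|h\|\|N\Lambda\|$.

Whp, if some $P$ makes this distance smaller than $\epsilon\sqrt m$, then $U=P-g$ satisfies $\|U\|\le\sqrt n+2\epsilon\sqrt m$ and $|\lambda^TU\bar w|\le3\epsilon m$. It follows that
$$\sum_i\operatorname{dist}(g_i-\kappa\lambda_i\bar w,A_{y_i})^2\le\|U+\kappa\lambda\bar w^T\|^2\le n+\kappa^2m+C_\kappa\epsilon m .$$
The left side is $m(D_d(\kappa)+\kappa^2+o(1))$ by the law of large numbers. For small $\epsilon$, this contradicts $\alpha D_d(\kappa)>1$. So the conditional mean of $\psi$ is at least $\epsilon\sqrt m/2$ whp, and concentration gives $\psi>0$ whp.

***(iii) The wide limit.*** Put $F=\Phi/\sqrt d$, and let $L$ be the Lipschitz constant of $f$. Define
$$\Delta_t(x)=\sup_{0<|a|\le t}\Big|\frac{f(x+a)-f(x)}a-f'(x)\Big|.$$
Splitting the coordinates of $p$ at size $t$ gives, uniformly over $\|p\|\le M$,
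$$|F(g_0+p)-F(g_0)-\nabla F(g_0)^Tp|\le M\Big(\frac1d\sum_j\Delta_t(g_{0j})^2\Big)^{1/2}+\frac{2LM^2}{t\sqrt d}.$$
The right side vanishes in probability as $d\to\infty$ and then $t\to0$.

Also, $F(g_0)$ converges in law to $\sqrt v\,Z$, while $\|\nabla F(g_0)\|^2\to\mu_2$ and $\nabla F(g_0)^T\bar w\to\mu_1$ in probability. Take $\kappa=k\sqrt v/\mu_1$. Truncating the distance at an arbitrary constant and then removing the truncation gives
$$\liminf_dD_d(\kappa)\ge\frac v{\mu_2}\Big(\mathbb E(Z+k|\lambda_0|)_+^2-\frac{k^2}b\Big)=\frac v{\mu_2}\Theta(k).$$
The last expectation is computed in polar coordinates. ∎

***Numerical values.*** For tanh we use $\mathbb E\tanh^2Z\approx0.3943$ and $\mu_2\approx0.4644$, together with $\mu_1=1-\mathbb E\tanh^2Z$.

| Activation | $\mu_2/v$ | $b$ | $k$ | $\Theta(k)$ | Bound on $\alpha_s(\infty)$ |
|---|---|---|---|---|---|
| ReLU | $\pi/(\pi-1)$ | $1/2$ | 0.22 | 0.5697 | **2.58** |
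| erf | $2/(\sqrt5\arcsin\frac23)$ | $\sqrt5/3$ | 0.45 | 0.6347 | **1.94** |
| tanh | 1.178 | 0.790 | 0.52 | 0.652 | **1.81** |

In particular, wide erf and tanh networks cannot shatter $2n$ Gaussian inputs.

## 6 Conclusion

Choosing the labels after seeing the inputs costs a treelike network no capacity when its activation is even, and a positive fraction when it is monotone. For even activations, any determination of the capacity for fixed labelings therefore also determines the shattering threshold. If the value near $3.37$ obtained in [1] is correct for every fixed labeling, the wide quadratic network shatters about $3.37n$ Gaussian inputs with $n$ weights.

Two questions remain open. The gap in Theorem 2 is not proved to be uniform in $d$, so the comparison in the wide limit rests on Theorem 3 and the values in [1]. Also, our results do not settle activations that are neither even nor monotone. We conjecture that the wide weak and strong capacities coincide exactly when $\mathbb E[Zf(Z)]=0$.
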